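# Tight lower bounds for spectral–entrywise splitting methods in maximum variance unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far proximal splitting methods for maximum variance unfolding can be accelerated. We consider methods that alternate spectral and entrywise matrix operations, with all scalar parameters chosen freely, even with knowledge of the solution. The class contains the primal–dual method of Jiang and Yao, including its line search and its low-rank steps (with eigenvalue ties resolved adversarially).

The optimal worst-case primal–dual gap after $k$ rounds is exactly $RD/(2k)$. Here $R$ is the initial distance to the solution set, $D$ is the radius of the dual test ball, and the worst case is over instances and starting points. The lower bound needs only $8k+16$ points. For starting points formed entrywise from the data, we prove two further bounds. The constraint residual can be $\Omega(R/k)$ with $O(k^2)$ points. With $36k+8$ points, the relative error can be at least $1/5$ although the solution is unique, strictly complementary and one-dimensional.

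## 1 Introduction

This paper studies the number of eigen-decompositions that a splitting method needs for optimization over Euclidean distance matrices (EDMs). Our model problem is maximum variance unfolding (MVU) [18], which spreads out $n$ points as far as possible while keeping some of their pairwise distances fixed.

Jiang and Yao [9] solve MVU by a primal–dual hybrid gradient method (PDHG). Their splitting has a special form: the distance constraints are enforced by an entrywise operation, and the conic constraint by an eigen-decomposition. They add a line search, truncate the eigen-decomposition to low rank, and state an $O(1/k)$ ergodic rate. In their MVU experiments the iteration count stays near one thousand as $n$ grows from 1264 to 8000.

One may hope to improve the rate with better stepsizes, momentum or spectral filters. Black-box lower bounds do not exclude this. Both constraint sets are known explicitly, and a single eigen-decomposition mixes information from the entire matrix.

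**Contributions.** We prove lower bounds for a class of methods, defined in Section 3.1, in which one round permits any number of entrywise operations followed by any number of spectral operations and matrix products.

- Theorem 1 shows that the optimal worst-case restricted primal–dual gap is exactly $RD/(2k)$, already for $n=8k+16$. The standard PDHG guarantee $RD/k$ can thus be improved by a factor of two and no more. The hard example includes a specially chosen starting point.
- Theorem 2 gives a residual lower bound of order $R/k$ with $n=O(k^2)$, when the missing distances are initialized with a constant.
- Theorem 3 shows that, from any start formed entrywise from the data, $\Omega(n)$ rounds can be necessary to approximate a unique one-dimensional solution to constant relative accuracy. The order is optimal for the class, which can reach an exact solution in $2n$ rounds.

These are limits on a type of method. Algorithms that break the symmetry between points, for example by random initialization or by an elimination order, are not covered.

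**Related work.** Lower bounds of order $1/k$ are known for linear equations [13], bilinear saddle-point problems [14] and fixed-point iterations [15]. They rely on an adversarially chosen operator. In MVU the cone is fixed and the linear map only selects entries.

For semidefinite programming (SDP), Jiang [8] proves local linear convergence of PDHG under strict complementarity, and gives a degenerate example with sharp sublinear rates. That example concerns PDHG with fixed stepsizes. Slow regions of first-order conic methods are also studied in [10]. We are not aware of a published lower bound for MVU that covers arbitrary stepsizes and spectral maps.

Our class is an algebraic form of the walk refinement of Lichter, Ponomarenko and Schweitzer [11]. They prove that this graph refinement takes $\Theta(n)$ rounds to stabilize in the worst case, using the parity constructions of [2, 6]. Invariant matrix algebras are used to reduce SDPs in [16], and Qian and Morris [17] show that PDHG iterates respect a stable Weisfeiler–Leman coloring. We borrow the parity idea and the algebraic viewpoint from these works. The new part is the construction of distance data for which slow refinement forces a quantitatively optimal error.

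**Outline.** Section 2 fixes the problem and the accuracy measures. Section 3 describes the class and gives upper bounds. Section 4 proves the lower bounds on the rate, and Section 5 treats one-dimensional solutions.

## 2 Maximum variance unfolding

Matrices carry the trace inner product and the Frobenius norm. We write $\circ$ for the entrywise product, $J=\mathbb 1\mathbb 1^T$, and $V=I-J/n$. The reduced EDM cone is
$$\mathbb D_0^n=\{X\in\mathbb S^n\mid VXV\preceq0\}.$$
Its elements with zero diagonal are the EDMs. The projection onto it is $\Pi_{\mathbb D}(X)=X-(VXV)_+$, where $(\cdot)_+$ keeps the positive eigenvalues [7].

Let $M$ be the symmetric 0–1 matrix marking the *specified* entries, which include the diagonal. Let $B$ hold the prescribed squared distances, with zeros elsewhere. Up to a positive factor in the objective, MVU is
$$\text{minimize } -\langle J,X\rangle\quad\text{subject to } X\in\mathbb D_0^n\cap\mathcal H,\qquad \mathcal H=\{X\in\mathbb S^n\mid M\circ X=B\}.\tag{1}$$
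The projection onto $\mathcal H$ is $\Pi_{\mathcal H}(X)=X-M\circ X+B$.

**Optimality conditions.** Dual variables are symmetric matrices $Z$ with $Z=M\circ Z$. The Lagrangian is $\mathcal L(X,Z)=-\langle J,X\rangle+\langle Z,X-B\rangle$ for $X\in\mathbb D_0^n$. A feasible $X^\star$ and $Z^\star=J-S$ form a saddle point exactly when
$$S\succeq0,\qquad S\mathbb 1=0,\qquad\langle S,X^\star\rangle=0,\qquad S_{ij}=1\ \text{ if } M_{ij}=0.\tag{2}$$
The first two conditions imply $\langle S,X\rangle\le0$ for all $X\in\mathbb D_0^n$. As in [9], we consider only instances that have a saddle point. We verify this for each example.

**Accuracy measures.** Fix a starting point $(X^0,Z^0)$ and a radius $D>0$. Let $R$ be the distance from $X^0$ to the solution set. For $X\in\mathbb D_0^n$ define $\operatorname{res}(X)=\|M\circ X-B\|$ and
$$\operatorname{gap}(X)=\sup_{\|Z-Z^0\|\le D}\mathcal L(X,Z)+\langle J,X^\star\rangle=\langle Z^0-J,X-X^\star\rangle+D\operatorname{res}(X).\tag{3}$$
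This is the restricted primal–dual gap with primal test point $X^\star$. No dual iterate appears because $\mathcal L(X^\star,\cdot)$ is constant. For $X^0\in\mathcal H$, the ergodic bound for exact PDHG [4] gives a gap of at most $RD/k$ with the best constant stepsizes.

Theorem 2 of [9] is stated for the single test point $Z=Z^\star$. For (1) that quantity is $-\langle S,X\rangle$, which vanishes at $X=0$. A lower bound must therefore also account for feasibility, as (3) does.

## 3 Spectral–entrywise splitting methods

### 3.1 Description of the class

The *entrywise closure* of a set of $n\times n$ matrices is the smallest linear space that contains the set and $J$ and is closed under $\circ$. Define spaces
$$\mathcal E_0\subseteq\mathcal A_1\subseteq\mathcal E_1\subseteq\mathcal A_2\subseteq\cdots$$
as follows:

- $\mathcal E_0$ is the entrywise closure of $\{I,M,B,X^0,Z^0\}$;
- $\mathcal A_j$ is the matrix algebra generated by $\mathcal E_{j-1}$;
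- $\mathcal E_j$ is the entrywise closure of $\mathcal A_j$.

A *$k$-round method* is any rule that returns a symmetric matrix in $\mathcal A_k$. A start is *cold* if $X^0$ and $Z^0$ belong to the entrywise closure of $\{I,M,B\}$. Examples are zero matrices, and $B$ with a constant in the unspecified entries.

By polynomial interpolation, $\mathcal E_j$ is closed under applying any function of several variables entry by entry. Likewise, $\mathcal A_j$ contains every spectral function of each of its symmetric elements.

The MVU iteration in [9, (17)] consists of linear combinations, one application of $\Pi_{\mathcal H}$ and one of $\Pi_{\mathbb D}$. Its first $k$ primal iterates therefore lie in $\mathcal A_k$, whatever stepsizes are selected. Averaging, restarts, momentum and Anderson acceleration do not change this.

Low-rank truncation is a spectral function unless the cutoff splits a repeated eigenvalue. In that case our lower bounds hold for at least one valid choice of eigenvectors, as explained after Lemma 1.

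### 3.2 Upper bounds

The Peaceman–Rachford iteration [12], which is PDHG [3] with unit stepsize product and relaxation parameter two, starts at $W^0=\Pi_{\mathcal H}(X^0)$ and takes the steps
$$X^j=\Pi_{\mathbb D}\big(W^{j-1}-\tau(Z^0-J)\big),\qquad W^j=(2\Pi_{\mathcal H}-\mathrm{Id})(2X^j-W^{j-1}).$$
Its ergodic analysis is known [4, 5]. We include a proof to fix the constants.

**Proposition 1.** *For $\tau>0$, the average $\hat X=\frac1k\sum_{j=1}^kX^j$ lies in $\mathcal A_k\cap\mathbb D_0^n$ and satisfies*
$$\operatorname{gap}(\hat X)\le\frac1{2k}\Big(\frac{R^2}{2\tau}+\frac{\tau D^2}2\Big),\qquad\operatorname{res}(\hat X)\le\frac{R+2\tau\|Z^0-Z^\star\|}{2k}.$$
*For $\tau=R/D$ the first bound is $RD/(2k)$.*

*Proof.* Let $X^\star$ be the solution nearest to $X^0$, and put $\rho=\|W^k-X^\star\|$. Reflection in $\mathcal H$ preserves the distance to $X^\star$, so the projection inequality gives
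$$4\tau\langle Z^0-J,X^j-X^\star\rangle\le4\langle W^{j-1}-X^j,X^j-X^\star\rangle=\|W^{j-1}-X^\star\|^2-\|W^j-X^\star\|^2.$$
Also $2(M\circ X^j-B)=M\circ(W^{j-1}-W^j)$, and $M\circ W^0=B$. Summing both relations yields
$$2k\langle Z^0-J,\hat X-X^\star\rangle\le\frac{R^2-\rho^2}{2\tau},\qquad 2k\operatorname{res}(\hat X)\le\rho.\tag{4}$$
The gap bound follows from $D\rho-\rho^2/(2\tau)\le\tau D^2/2$.

Put $\delta=\|Z^0-Z^\star\|$. By (2), the first left-hand side in (4) is at least $-\delta\rho$. Hence $\rho^2-2\tau\delta\rho\le R^2$, and so $\rho\le R+2\tau\delta$. □

The next result combines [11] with the projection argument used in symmetry reduction [16]. It is an existence statement and does not supply an algorithm.

**Proposition 2.** *The space $\mathcal A_{2n}$ contains a solution of (1).*

*Proof.* Each $\mathcal A_j$ is closed under transposition, so its complexification is semisimple. A strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ terms [11, Theorem 5]. Thus $\mathcal A_j=\mathcal E_j=\mathcal A_{j+1}$ for some $j\le2n$.

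Let $X$ be the point of $\mathcal A_j\cap\mathbb S^n$ nearest to $X^\star$. Both $\Pi_{\mathbb D}(X)$ and $\Pi_{\mathcal H}(X)$ lie in this space and are no farther from $X^\star$. They therefore equal $X$, so $X$ is feasible. Since $J\in\mathcal A_j$, we have $\langle J,X\rangle=\langle J,X^\star\rangle$. □

### 3.3 Tracking the iterates by characters

In our examples the points are partitioned into *fibers* $F_a$, each a copy of a group $\{\pm1\}^{r_a}$. A character of a fiber is a product of some of its coordinates. A *symbol* is a pair $(a,\chi)$ with $\chi$ a character of $F_a$. Let $e_{a,\chi}\in\mathbb R^n$ equal $\chi$ on $F_a$ and zero elsewhere. These vectors form an orthogonal basis.

For a relation $\mathcal R$ on symbols, put
$$\mathcal M(\mathcal R)=\operatorname{span}\{e_{a,\chi}e_{b,\chi'}^T\mid (a,\chi)\,\mathcal R\,(b,\chi')\}.$$
For each ordered pair of fibers, replace the set of related pairs $(\chi,\chi')$ by the group it generates. Call the resulting relation $\overline{\mathcal R}$.

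**Lemma 1.** *Suppose that $I,M,B,X^0,Z^0\in\mathcal M(\mathcal R_0)$, and that $\mathcal R_1,\dots,\mathcal R_k$ are equivalence relations with $\overline{\mathcal R_{j-1}}\subseteq\mathcal R_j$. Then $\mathcal A_j\subseteq\mathcal M(\mathcal R_j)$ for $1\le j\le k$.*

*Proof.* Within a block, the entrywise product of two basis matrices multiplies their characters. Basis matrices in different blocks have entrywise product zero. Hence $\mathcal M(\overline{\mathcal R})$ contains $J$ and is closed under $\circ$.

If $\mathcal R$ is an equivalence relation, its classes decompose $\mathbb R^n$ into orthogonal subspaces. Then $\mathcal M(\mathcal R)$ is the algebra of all matrices that are block diagonal for this decomposition. The claim follows by induction. □

The proof also shows that each symmetric matrix in $\mathcal M(\mathcal R_j)$, $j\geq 1$, has an orthonormal eigenbasis whose members $v$ satisfy $vv^T\in\mathcal M(\mathcal R_j)$. If the eigensolver returns this basis, every truncation stays in $\mathcal M(\mathcal R_j)$. Our lower bounds use only membership in $\mathcal M(\mathcal R_k)$, so they cover such truncations.

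## 4 Lower bounds on the convergence rate

### 4.1 Instances built from matchings

A *chain of length $k$* consists of pairwise edge-disjoint nonempty matchings $G_0,\dots,G_k,H_1,\dots,H_k$ on a finite set $\mathcal V$, together with characters $\chi_1,\dots,\chi_{k+1}$ of a group $F=\{\pm1\}^r$. Put $m=|F|$ and
$$T_i=G_{i-1}\cup H_i\cup G_i,\quad \psi_i=\chi_i\chi_{i+1}\quad(1\le i\le k),\qquad T_{k+1}=G_k.$$
Give $T_i$ the label $\chi_i$, and for $i\geq1$ give $G_i$ the label $\psi_i$. We count $T_{k+1}$ and $G_k$ as two different labeled graphs. We require:

- **(C1)** For $i\le k$, the graph $T_i$ is a vertex-disjoint union of cliques of size three or four.
- **(C2)** All labels are nontrivial, and the labeled graphs that touch any one vertex have distinct labels.

A *face* is a component $f$ of some $T_i$ with at least two vertices. It inherits the label $\chi_f=\chi_i$.

**The instance.** Take orthonormal vectors $\xi_f$, one for each face. Take amplitudes $\alpha_a>0$, with $\alpha_a=1$ whenever $a$ is touched by $G_1\cup\dots\cup G_k$. Define $n=m|\mathcal V|$ points
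$$y_{a,x}=\alpha_a\sum_{f\ni a}\chi_f(x)\,\xi_f,\qquad a\in\mathcal V,\ x\in F.$$
Their EDM is
$$X^\star=d\mathbb 1^T+\mathbb 1d^T-2\sum_f\sum_{a,b\in f}\alpha_a\alpha_b\,e_{a,\chi_f}e_{b,\chi_f}^T,\tag{5}$$
where the vector $d$ of squared norms is constant on each fiber.

Leave the entry $((a,x),(b,x'))$ unspecified if $\{a,b\}\in G_i$ for some $i\geq1$ and $\psi_i(x)=\psi_i(x')$. Specify all other entries as in $X^\star$.

Write
$$K_i(\chi)=\sum_{\{a,b\}\in G_i}\big(e_{a,\chi}e_{b,\chi}^T+e_{b,\chi}e_{a,\chi}^T\big).$$
On a block of $G_i$, the matrix $K_i(\chi_i)\pm K_i(\chi_{i+1})$ has entries $\chi_i(x)\chi_i(x')\big(1\pm\psi_i(x)\psi_i(x')\big)$. So the sum is supported on unspecified entries, and the difference on specified entries. Define
$$X^0=X^\star+2\sum_{i=1}^k\big(K_i(\chi_i)+K_i(\chi_{i+1})\big),\qquad U=\sum_{i=1}^k\big(K_i(\chi_i)-K_i(\chi_{i+1})\big).\tag{6}$$
Then $X^0\in\mathcal H$ and $U=M\circ U$. On unspecified entries, $X^0$ agrees with $d\mathbb 1^T+\mathbb 1d^T$.

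**Lemma 2.** *There is a matrix $S_0$, constant on each block, that satisfies (2). In particular, $X^\star$ is optimal.*

*Proof.* By (C1), each edge of $G_i$ with $i\ge1$ forms a triangle with an edge of $G_{i-1}$ and an edge of $H_i$. By induction its ends are connected in $G_0\cup H_1\cup\dots\cup H_k$. Hence the complement of $G_1\cup\dots\cup G_k$ is connected. Let $L$ be its Laplacian, and put
$$S_0=\big(tL-|\mathcal V|I+J\big)\otimes J_m,$$
where $J_m$ is the $m\times m$ matrix of ones. For large $t$ this matrix is positive semidefinite. It annihilates $\mathbb 1$ and equals one on the blocks of $G_1,\dots,G_k$. It is orthogonal to (5) because all face labels are nontrivial. □

For $0\le j\le k$, let $\mathcal R_j$ relate $(a,\chi)$ to $(b,\chi)$ in the following cases, and relate no other symbols:

1. $a=b$ or $\chi=1$;
2. $\{a,b\}\in G_0$ and $\chi=\chi_1$;
3. $\{a,b\}\in H_i$ and $\chi=\chi_i$, or $\{a,b\}\in G_i$ and $\chi=\psi_i$, for some $1\le i\le k$;
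4. $\{a,b\}\in T_i$ and $\chi=\chi_i$, for some $1\le i\le j$.

**Lemma 3.** *With $X^0$ as in (6), we have $I,M,B,X^0\in\mathcal M(\mathcal R_0)$, and this space is closed under $\circ$. If also $Z^0\in\mathcal M(\mathcal R_0)$, then*
$$\langle K_k(\chi_{k+1}),X\rangle=0\qquad\text{for all }X\in\mathcal A_k.$$

*Proof.* On a diagonal block, $\mathcal R_j$ allows all characters. On the other blocks it allows the following sets.

| Pair | Characters |
|---|---|
| in none of the matchings | $\{1\}$ |
| in $G_0$ | $\{1,\chi_1\}$ |
| in $H_i$ | $\{1,\chi_i\}$ |
| in $G_i$, $1\le i<j$ | $\{1,\psi_i,\chi_i,\chi_{i+1}\}$ |
| in $G_j$, $j\geq1$ | $\{1,\psi_j,\chi_j\}$ |
| in $G_i$, $i>j$ | $\{1,\psi_i\}$ |

All these sets are groups, except that the fifth lacks $\chi_{j+1}$. Hence $\overline{\mathcal R_0}=\mathcal R_0$, and $\overline{\mathcal R_j}\subseteq\mathcal R_{j+1}$ for $j<k$.

Case 1 gives $I\in\mathcal M(\mathcal R_0)$. Each block of $M$ is all ones or has entries $(1-\psi_i(x)\psi_i(x'))/2$, so $M\in\mathcal M(\mathcal R_0)$. The same holds for $X^0$ by (5) and (6), and then for $B=M\circ X^0$.

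Now let $j\geq1$, so that case 2 is included in case 4. At a given vertex, a nontrivial character labels at most one graph, by (C2). The pairs of that graph that are related through its label form either a matching or all of $T_i$. Both are disjoint unions of cliques. Thus $\mathcal R_j$ is an equivalence relation.

Lemma 1 gives $\mathcal A_k\subseteq\mathcal M(\mathcal R_k)$. By (C2), $\chi_{k+1}\notin\{1,\psi_k,\chi_k\}$, which proves the claim. □

### 4.2 The exact worst-case gap

**Theorem 1.** *Let $k\geq1$, $D>0$ and $0<\varepsilon<1$. There is an MVU instance with $n=8k+16$, and a start with $X^0\in\mathcal H$, $Z^0$ dual optimal and $R>0$, such that*
$$\operatorname{gap}(X)\geq(1-\varepsilon)\frac{RD}{2k}\qquad\text{for all }X\in\mathcal A_k\cap\mathbb D_0^n.$$
*Together with Proposition 1, this gives*
$$\sup\ \inf_{X\in\mathcal A_k\cap\mathbb D_0^n}\frac{\operatorname{gap}(X)}{RD}=\frac1{2k},$$
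*where the supremum is over instances and starts with $R>0$.*

*Proof.* Take $\mathcal V=\{0,\dots,k+1\}$. Let $G_i$ be the single edge $\{i,i+1\}$, and $H_i$ the single edge $\{i-1,i+1\}$. Take $F=\{\pm1\}^3$, and let $\chi_i$ be its coordinate numbered $i\bmod3$. Then $T_1,\dots,T_k$ are triangles. The labels at vertex $a$ are among $\chi_{a-1},\chi_a,\chi_{a+1},\psi_{a-1},\psi_a$, which are distinct. So this is a chain.

Set $\alpha_0=\alpha>k$ and all other amplitudes to one. The matrix $U$ is a sum of $4k$ orthogonal matrices of norm 8, and so is $(X^0-X^\star)/2$. Thus
$$\|U\|=16\sqrt k,\qquad R\le32\sqrt k.\tag{7}$$

Define
$$u_i=e_{i-1,\chi_i}/\alpha_{i-1},\quad v_i=e_{i,\chi_i}\quad(1\le i\le k+1),\qquad w_i=e_{i+1,\chi_i}\quad(1\le i\le k).$$
For $X\in\mathbb D_0^n$, the form $[u,v]=-u^TXv/128$ is positive semidefinite on $\mathbb 1^\perp$. When $X=X^\star$, formula (5) shows that it equals one on any two of these vectors with the same subscript, including a vector paired with itself.

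Put
$$N=\sum_{i=1}^k(u_i-w_i)(u_i-w_i)^T,\qquad Z^0=J-S_0-\frac{\alpha D}{16}N.$$
The matrix $N$ is positive semidefinite, with $N\mathbb 1=0$ and $\langle N,X^\star\rangle=0$. It is supported on diagonal blocks and blocks of the $H_i$, which are fully specified. Hence $Z^0$ is dual optimal by (2). It also lies in $\mathcal M(\mathcal R_0)$.

Now fix $X\in\mathcal A_k\cap\mathbb D_0^n$, and write
$$\rho=\operatorname{res}(X)/16,\qquad\Sigma=\sum_{i=1}^k[u_i-w_i,u_i-w_i]\geq0.$$
By (3) and $\langle S_0,X\rangle\le0$,
$$\operatorname{gap}(X)\geq16D\big(\rho+\tfrac\alpha2\Sigma\big).\tag{8}$$
Lemma 3 gives $[u_{k+1},v_{k+1}]=0$. Therefore
$$1=\big(1-[u_1,v_1]\big)+\sum_{i=1}^k[u_i-w_i,v_i]+\sum_{i=1}^k\big([v_i,w_i]-[u_{i+1},v_{i+1}]\big).\tag{9}$$

We bound the three terms in turn. The block $(0,1)$ is fully specified and $\|u_1\|\|v_1\|=8/\alpha$. So the first term is at most $\rho/\alpha$.

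Diagonal blocks are fully specified, so $[v_i,v_i]\le1+\rho$. Positive semidefiniteness of the form then bounds the second term by
$$\frac\alpha2\Sigma+\frac{k(1+\rho)}{2\alpha}.$$

The third term equals $\langle U,X^\star-X\rangle/256$. Since $U=M\circ U$, it is at most $\sqrt k\,\rho$ by (7).

Substituting in (9) gives
$$1-\frac k{2\alpha}\le\Big(\sqrt k+\frac{k+2}{2\alpha}\Big)\rho+\frac\alpha2\Sigma.$$
The coefficient of $\rho$ is at least one, so (8) yields
$$\operatorname{gap}(X)\geq16D\,\frac{1-k/(2\alpha)}{\sqrt k+(k+2)/(2\alpha)}.$$
As $\alpha\to\infty$, the right-hand side tends to $16D/\sqrt k$, which is at least $RD/(2k)$ by (7). Choose $\alpha$ large enough. The bound is positive, so $X^0$ is not a solution and $R>0$. □

### 4.3 The residual from a cold start

The dual start in Theorem 1 has large norm. The next bound needs no special dual start, and it concerns feasibility alone.

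**Theorem 2.** *For every $k\geq1$ there is an MVU instance with integer data and $n\le16(k+1)^2$ that has the following property. Let $X^0$ be $B$ with $2(k+1)$ in the unspecified entries, and let $Z^0$ be any cold dual start, for example zero. Then $R>0$ and*
$$\operatorname{res}(X)\geq\frac R{\sqrt{2k(4k+1)}}\qquad\text{for all }X\in\mathcal A_k\cap\mathbb D_0^n.$$

As $\tau\to0$, the residual bound of Proposition 1 matches this within a factor $\sqrt{2+1/(2k)}$.

*Proof.* Let $2^s$ be the least power of two that is at least $k+2$. Let $\gamma$ generate the multiplicative group of the field $\mathbb F_{2^s}$. In the additive group $\mathcal V=\mathbb F_2\times\mathbb F_{2^s}$, put
$$g_i=(1,\gamma^i)\quad(0\le i\le k),\qquad h_i=g_{i-1}+g_i=\big(0,\gamma^{i-1}(1+\gamma)\big)\quad(1\le i\le k).$$
These elements are distinct and nonzero. Let $G_i$ match $a$ with $a+g_i$, and let $H_i$ match $a$ with $a+h_i$. For $i\le k$, the components of $T_i$ are cliques on the cosets of $\{0,g_{i-1},h_i,g_i\}$. This gives (C1).

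Take $F=\{\pm1\}^{s+1}$ and identify its character group with $\mathcal V$. Let $\chi_i$ correspond to $g_{i-1}$. Then $\psi_i$ corresponds to $h_i$, which gives (C2). Moreover $n=|\mathcal V|^2\le16(k+1)^2$.

Set all amplitudes to one. Each vertex lies in $k+1$ faces, so (6) is the stated start. By Lemma 3, every cold $Z^0$ lies in $\mathcal M(\mathcal R_0)$.

Let $P_g$ be the permutation matrix of translation by $g$. These matrices are commuting symmetric involutions. Therefore
$$S=\sum_{i=1}^k(I-P_{h_i})(I+P_{g_i})\otimes\chi_i\chi_i^T$$
satisfies $S\succeq0$ and $S\mathbb 1=0$. Expanding the products shows that
$$Z:=S-K_k(\chi_{k+1})=U-K_0(\chi_1)+\sum_{i=1}^k(I-P_{h_i})\otimes\chi_i\chi_i^T.$$
In particular, $Z$ is supported on specified entries.

Put $\nu=m\sqrt{|\mathcal V|}$. The matrix $Z$ is a signed sum of $4k+1$ orthogonal matrices of the form $P_g\otimes\chi\chi^T$, each of norm $\nu$. By (5), each has inner product $-2\nu^2$ with $X^\star$. The signs sum to $-1$. Hence
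$$\|Z\|=\nu\sqrt{4k+1},\qquad \langle Z,X^\star\rangle=2\nu^2.$$

For $X\in\mathcal A_k\cap\mathbb D_0^n$, Lemma 3 gives $\langle Z,X\rangle=\langle S,X\rangle\le0$. Thus
$$2\nu^2\le\langle Z,X^\star-X\rangle\le\nu\sqrt{4k+1}\,\operatorname{res}(X).$$
This shows that $X^0$ is not a solution. Finally, $R\le\|X^0-X^\star\|=2\nu\sqrt{2k}$ by (6). □

## 5 A hard instance with a one-dimensional solution

Low-rank truncation is motivated by the existence of a low-dimensional optimal embedding. The solutions constructed in Section 4 have dimension growing with $k$. We now show that even dimension one does not give an iteration count independent of $n$.

**Theorem 3.** *For every $k\geq1$ there is an MVU instance with $n=36k+8$ and the following properties.*

1. *Every prescribed distance between two different indices is 1 or 2.*
2. *The solution $X^\star$ is unique and has a realization on a line. It is strictly complementary: (2) holds with $\operatorname{rank}S=n-2$.*
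3. *From any cold start, every symmetric $X\in\mathcal A_k$ satisfies $\|X-X^\star\|\geq\frac15\|X^\star\|$.*

By Proposition 2, the worst-case number of rounds needed from a cold start to reach relative error below $1/5$ is therefore $\Theta(n)$.

### 5.1 Construction

We realize the parity gadget of [2] by distances on a line. Let $\pi_l\in\{0,1\}$ be the parity of $l$, and let $s,t$ range over $\{\pm1\}$. The points and their positions $y$ are:

- two anchors $o_0,o_1$ at positions $0,1$;
- for $-2\le l\le6k$, points $p_l(s)$ at $\pi_l+(-1)^ls$;
- for $1\le l\le6k$, points $q_l(s,t)$ at $\pi_l+(-1)^l(s+st)$.

Each anchor, each pair $p_l$ and each quadruple $q_l$ is a fiber. We prescribe the following distances.

| Pairs | Distance |
|---|---|
| $o_0$ to $o_1$, and every $p_l(s)$ to $o_{\pi_l}$ | 1 |
| $p_l(-1)$ to $o_{1-\pi_l}$ and to $p_l(1)$, for $l\le0$ | 2 |
| $q_l(s,t)$ to $p_{l-2}(s)$ and to $p_l(st)$ | 1 |
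| $q_l(s,t)$ to $p_{l-3}(t)$ | 2 |

The positions satisfy these constraints. For the last row, the distance is $|(1+s)(1+t)-2|=2$. Let $X^\star$ be the EDM of the positions.

### 5.2 Proof of Theorem 3

**Optimality and uniqueness.** List the anchors first, and then $p_l(-1),p_l(1)$ for each $l\le0$. After that list the fibers $q_1,p_1,q_2,p_2,\dots$. Every point after the anchors has two earlier neighbors at different positions:

- for $l\le0$, the point $p_l(-1)$ has both anchors, and $p_l(1)$ has $o_{\pi_l}$ and $p_l(-1)$;
- the point $q_l(s,t)$ has $p_{l-2}(s)$ and $p_{l-3}(t)$, whose positions differ in parity;
- for $l\geq1$, the point $p_l(s)$ has $o_{\pi_l}$ and $q_l(s,1)$.

We use an elimination argument of the kind developed for lateration frameworks in [1]. We claim that for $2\le r\le n$ and every $C\in\mathbb S^r$, there is a positive semidefinite matrix of rank $r-2$ on the first $r$ points that annihilates $\mathbb 1$ and $y$ and agrees with $C$ on unspecified entries.

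For $r=2$, take zero. For $r>2$, let $a,b$ be the two earlier neighbors of point $r$. Set $c_r=1$ and $c_i=C_{ri}$ for $i\notin\{r,a,b\}$. Since $y_a\ne y_b$, we can choose $c_a,c_b$ so that $c$ is orthogonal to $\mathbb 1$ and $y$. Apply the induction hypothesis to the leading $(r-1)\times(r-1)$ block of $C-cc^T$, obtaining $S'$. Then $cc^T+(S'\oplus0)$ proves the claim.

Taking $r=n$ and $C=J$ gives a matrix $S$ of rank $n-2$ that satisfies (2). Any solution $X$ has $\langle S,X\rangle=0$. Its centered Gram matrix $-VXV/2$ is therefore a multiple of $(Vy)(Vy)^T$, and $X$ is a multiple of $X^\star$. The distance between the anchors forces $X=X^\star$.

**The reachable matrices.** Assign an integer *level* to every symbol. Trivial characters have level zero. The character $s$ of $p_l$ has level $l$. The characters $s,t,st$ of $q_l$ have levels $l-2,l-3,l$, respectively. The three differences among these levels are distinct, so the nontrivial characters of two different fibers share at most one level.

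Let $\mathcal R_j$ relate two symbols when their levels are equal or are both at most $3j$. This is an equivalence relation.

We first check that $I,M,B\in\mathcal M(\mathcal R_0)$. All symbols of the anchors and of $p_{-2},p_{-1},p_0$ are related to each other, so the blocks among these fibers are unrestricted. Every other diagonal block is a multiple of the identity. Every other block involving an anchor is constant. Each remaining nonzero block joins a fiber $q_l$ to a fiber $p_{l'}$. Its entries are proportional to $1+\chi(s,t)s'$, where $\chi$ has level $l'$.

Next we show $\overline{\mathcal R_j}\subseteq\mathcal R_{j+1}$. Call a fiber *early* if all its levels are at most $3j+3$. In a fiber that is not early, every nontrivial character has level above $3j$. There are three cases for a pair of fibers.

- If both are early, $\mathcal R_{j+1}$ relates all their symbols.
- If neither is early, the pairs related by $\mathcal R_j$ already form a group. It is the diagonal group when the fibers coincide, and it has at most two elements otherwise.
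- Suppose exactly one is early. The other has at most one nontrivial character $\chi'$ whose level occurs in the early fiber. Every related pair uses $1$ or $\chi'$ on that side, and so does every product of such pairs. All levels involved are at most $3j+3$.

This proves the inclusion. A cold start does not enlarge $\mathcal E_0$, so we may apply Lemma 1 with $X^0=Z^0=0$. It gives $\mathcal A_k\subseteq\mathcal M(\mathcal R_k)$.

**The error.** Let $u$ be the component of $y$ along the nontrivial characters of level at most $3k$. Let $v$ be its component along those of level above $3k$. Counting the contributions of $p_l$, of $st$ on $q_l$ and of $s$ on $q_l$ gives
$$\|u\|^2=2(3k+3)+4(3k)+4(3k+2)=30k+14,$$
$$\|v\|^2=2(3k)+4(3k)+4(3k-2)=30k-8.$$
For $X\in\mathcal A_k$ we have $u^TXv=v^TXu=0$. Both vectors are orthogonal to $\mathbb 1$, so $u^TX^\star v=-2\|u\|^2\|v\|^2$. The matrices $uv^T$ and $vu^T$ are orthogonal. Hence
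$$\|X-X^\star\|^2\geq8(30k+14)(30k-8)=4n^2+4(k-1)(504k+288)\geq4n^2.$$

It remains to bound $\|X^\star\|$. Put $w=y-\frac12\mathbb 1$. On the six points of $p_l$ and $q_l$ with $l\geq1$, the values of $|w|$ are $\frac12,\frac12,\frac12,\frac32,\frac32,\frac52$. On the other eight points, $|w|$ equals $\frac12$ five times and $\frac32$ three times. Thus $\sum_i w_i^2\le2n$ and $\sum_i w_i^4\le9n$. From
$$X^\star=(w\circ w)\mathbb 1^T+\mathbb 1(w\circ w)^T-2ww^T$$
we obtain $\|X^\star\|\le6n+4n=10n$. Therefore $\|X-X^\star\|\ge 2n\geq\|X^\star\|/5$. □

## 6 Conclusions

For MVU, no choice of stepsizes, extrapolation, or spectral and entrywise maps improves on the worst-case gap $RD/(2k)$ of the averaged Peaceman–Rachford iteration. This holds even when $k$ is proportional to the number of points. From a cold start, a unique one-dimensional solution can require a linear number of rounds. Strict complementarity, which gives PDHG eventual linear convergence for SDPs [8], does not prevent this delay.

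Three questions remain open here. We do not know the optimal cold-start residual when $k$ lies between $\sqrt n$ and $n$, or the optimal residual rate for a fixed embedding dimension. Our examples also rely on exact symmetries, and it is open whether random initialization improves the worst case.

## References

[1] A. Y. Alfakih, N. Taheri, and Y. Ye. On stress matrices of (d+1)-lateration frameworks in general position. *Mathematical Programming*, 137:1–17, 2013.

[2] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[3] A. Chambolle and T. Pock. A first-order primal–dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

[4] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Mathematical Programming*, 159(1):253–287, 2016.

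[5] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[6] M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. In *International Colloquium on Automata, Languages and Programming*, 2001.

[7] T. L. Hayden and J. Wells. Approximation by matrices positive semidefinite on a subspace. *Linear Algebra and Its Applications*, 109:115–130, 1988.

[8] X. Jiang. Local linear convergence of the primal–dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.

[9] X. Jiang and C. Yao. Inexact proximal splitting methods for Euclidean distance matrix optimization. Preprint, March 2024.

[10] S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.

[11] M. Lichter, I. Ponomarenko, and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. arXiv:1905.03008, 2019.

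[12] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.

[13] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2):153–175, 1992.

[14] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[15] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *International Conference on Machine Learning*, 2022.

[16] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming*, 181:51–84, 2020.

[17] C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

[18] K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2004.
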